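\documentclass[10pt]{article}

\usepackage[letterpaper,textwidth=5.125in,textheight=8.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{errormodel}[theorem]{Error Model}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\dhat}{\widehat{d}}
\newcommand{\Hi}{H(\xh_i)}
\newcommand{\bt}{\widetilde{\beta}}

\title{A short convergence proof for\\ mixed precision Newton's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When Newton's method is run in mixed precision, the gradient, the Hessian
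system, and the update carry errors of different sizes. A theorem of
Brisebarre, Carrino, Mary, and Riccietti bounds the effect of these errors on
the rate of convergence and on the final accuracy. We give a short,
self-contained proof of this theorem. A single inequality, read off from the
equation for the step, controls both the length of the step and the new error,
so that neither the inverse of the perturbed Hessian nor the norm of the
gradient has to be estimated. The proof works in any norm and gives a slightly
stronger result, in which the update error is not multiplied by the condition
number of the Hessian. We also show that the resulting bound is attained.
\end{abstract}

\section{Introduction}\label{sec:intro}

Newton's method needs few iterations to minimize a smooth function from a good
starting point, but every iteration forms a Hessian and solves a linear system.
It is attractive to do this expensive work in low precision and to reserve high
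precision for the gradient and the iterates. To do so safely, one must know how
each source of error affects the iteration.

Brisebarre, Carrino, Mary, and Riccietti answer this question in their main
theorem~\cite[Thm.~2.3]{bcmr}. They bound the error after one step by an
explicit quadratic polynomial in the error before it, and deduce that the error
decreases until it reaches a limiting accuracy. Write $H$ for the Hessian at
the current iterate, $E$ for its perturbation, and $g$ for the gradient.
Besides a Taylor estimate, their proof uses the perturbation lemma for matrix
inverses and separate bounds on
\begin{equation}\label{eq:avoided}
  \norm{I-(H+E)^{-1}H}, \qquad \norm{(H+E)^{-1}}, \qquad \norm{g}.
\end{equation}

In this work, we prove the theorem without that lemma and without any of these
three bounds. If $w$ is the current error and $d$ the computed step, the linear
system for $d$ immediately gives
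\begin{equation}\label{eq:idea}
  \norm{w+d} \le q + \nu\norm{d},
\end{equation}
where $q$ accounts for the Taylor remainder and the gradient error, and $\nu<1$
measures the Hessian error. The left-hand side is the new error before the
update is rounded. It is also at least $\norm{d}-\norm{w}$, so the same
inequality bounds the step $d$, and the theorem follows by substitution. The
shorter route also loses less: it removes a condition number from one term of
the bound, after which no further improvement is possible in general.

\subsection{Related work}

The analysis in~\cite{bcmr} adapts the one that Tisseur~\cite{tisseur}
developed for nonlinear systems; an earlier version, with different
assumptions, appears in Carrino's thesis~\cite{carrino}. Kjelgaard Mikkelsen,
L\'opez-Villellas, and Garc\'ia-Risue\~no~\cite[Thm.~1]{mikkelsen} give a short
proof of a related bound in which, to first order, the update error carries no
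condition number. However, they take the forward error of the step as given,
whereas here it must be derived from the gradient and Hessian errors.

The closest argument to ours, and the shortest earlier one that we know for
this kind of error model, is due to Bates, Sommese, and
Wampler~\cite[sect.~2]{bsw}, whose constants differ from those of~\cite{bcmr}.
They too work directly on the linear system and reduce the problem to bounding
$\norm{w+d}$ and $\norm{d}$; the first line of~\eqref{eq:final} below is their
inequality~(11). They then estimate these two quantities separately, both
through $\norm{(H+E)^{-1}}$ and the second also through $\norm{g}$. Our
simplification is to obtain both from~\eqref{eq:idea}.

The tools we use are classical. Treating $-Ed$ as a residual of the unperturbed
Newton equation is the link between quasi-Newton and inexact Newton methods
studied by C\u{a}tina\c{s}~\cite{catinas}; see
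also~\cite[sect.~3.1.1]{carrino}. Absorbing a term such as $\nu\norm{d}$ into
the left-hand side is standard in the perturbation theory of linear
systems~\cite[sect.~7.1]{higham}. The Taylor estimate~\eqref{eq:taylor}, whose
one-line proof we include, is~\cite[Lem.~4.1.12]{ds}.

\subsection{Organization of the paper}

Section~\ref{sec:main} states the error model and the theorem, and discusses
its locality assumption and its sharpness. Section~\ref{sec:conclusion}
concludes. The entire proof of the theorem is in Appendix~\ref{sec:proof}; it
does not depend on the sharpness result, which is proved in
Appendix~\ref{sec:proof_sharp}.

\subsection{Notations}

We keep the notation of~\cite{bcmr}, in which hats mark computed values. An
arbitrary norm $\norm{\cdot}$ on $\R^n$ is fixed, and matrices carry the
induced norm. For a nonsingular matrix $A$ we set
$\kappa(A)=\norm{A}\norm{A^{-1}}\ge1$; an assumption on $\kappa(A)$ includes
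the nonsingularity of $A$. We write $B_\rho(x)=\{y:\norm{y-x}<\rho\}$.

\section{Mixed precision Newton's method for optimization}\label{sec:main}

Let $f:\R^n\to\R$ be twice continuously differentiable, with gradient $g$ and
Hessian $H$. An exact Newton iteration solves $H(x_i)d_i=-g(x_i)$ and sets
$x_{i+1}=x_i+d_i$. The model of~\cite[Error Model~2.1]{bcmr} perturbs the
gradient, the Hessian, and the sum, with nonnegative error levels
$\epsilon_i^g$, $\epsilon_i^H$, and $\epsilon_i$, respectively.

\begin{errormodel}\label{model}
The computed iterates obey
\begin{equation}\label{eq:step}
  \big(\Hi+E_i^H\big)\dhat_i = -\big(g(\xh_i)+e_i^g\big), \qquad
  \xh_{i+1} = \xh_i+\dhat_i+e_i^+,
\end{equation}
with
\begin{equation}\label{eq:levels}
  \norm{e_i^g}\le\epsilon_i^g, \quad
  \norm{E_i^H}\le\epsilon_i^H\norm{\Hi}, \quad
  \norm{e_i^+}\le\epsilon_i\big(\norm{\xh_i}+\norm{\dhat_i}\big).
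\end{equation}
\end{errormodel}

We call step $i$ well defined when $\Hi+E_i^H$ is nonsingular. Parts~(i)
and~(ii) below are~\cite[Thm.~2.3]{bcmr}, with its implicit locality assumption
written out (see Section~\ref{sec:local}). The last sentence is the
improvement.

\begin{theorem}\label{th:main}
Suppose that $x^*$ minimizes $f$, that $H(x^*)$ is nonsingular, and that
$\norm{H(x)-H(y)}\le L_H\norm{x-y}$ for all $x,y$ in an open set
$\Omega\ni x^*$. Under Error Model~\ref{model}, the following statements hold.
\begin{enumerate}
\item[(i)] If the segment from $x^*$ to $\xh_i$ lies in $\Omega$ and
\begin{equation}\label{eq:nu}
  \nu_i := \epsilon_i^H\kappa(\Hi) < 1,
\end{equation}
then step $i$ is well defined and
\begin{equation}\label{eq:bound}
  \norm{\xh_{i+1}-x^*} \le
  \alpha_i\norm{\xh_i-x^*}^2+\beta_i\norm{\xh_i-x^*}+\gamma_i,
\end{equation}
with
\begin{align}
  \alpha_i &:= \frac{1+\epsilon_i}{2(1-\nu_i)}L_H\norm{\Hi^{-1}},\\
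  \beta_i  &:= \frac{\epsilon_i^H+\epsilon_i}{1-\nu_i}\kappa(\Hi)+\epsilon_i,\\
  \gamma_i &:= \frac{1+\epsilon_i}{1-\nu_i}\epsilon_i^g\norm{\Hi^{-1}}
               +\epsilon_i\norm{x^*}.
\end{align}
\item[(ii)] There is a radius $\rho>0$ with the following property. Let
$\xh_0\in B_\rho(x^*)$ and $\theta_{\max}\in[0,1)$, and suppose that every
iterate satisfies~\eqref{eq:nu} and
\begin{equation}\label{eq:theta}
  \theta_i := \alpha_i\norm{\xh_i-x^*}+\beta_i < \theta_{\max}.
\end{equation}
Then step $i$ is well defined and~\eqref{eq:bound} holds for every $i$ up to
and including the first index, if there is one, for which
\begin{equation}\label{eq:stop}
  \norm{\xh_i-x^*} < \frac{\gamma_i}{1-\theta_{\max}}.
\end{equation}
Before that index, $\norm{\xh_{i+1}-x^*}\le\norm{\xh_i-x^*}$, strictly unless
$\xh_i=x^*$.
\end{enumerate}
Both statements remain true if $\beta_i$ is replaced throughout by
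\begin{equation}\label{eq:bt}
  \bt_i := \frac{\nu_i+\epsilon_i}{1-\nu_i}+\epsilon_i
  = \beta_i-\frac{\kappa(\Hi)-1}{1-\nu_i}\,\epsilon_i \le \beta_i.
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{sec:proof}.
\end{proof}

The gap between $\beta_i$ and $\bt_i$ has a simple origin. Bounding the step
through the gradient costs a factor $\norm{\Hi}$ to pass from the error to the
gradient, and a factor $\norm{\Hi^{-1}}$ to pass from the gradient to the step.
Inequality~\eqref{eq:idea} compares the step with the error directly. In the
usual mixed precision regime $\epsilon_i\le\epsilon_i^H$ the gain is modest,
since then $\beta_i\le2\bt_i$. It can be large when the update is less accurate
than the linear solve: for $\epsilon_i^H=0$ we have $\bt_i=2\epsilon_i$,
whereas $\beta_i=(\kappa(\Hi)+1)\epsilon_i$.

\subsection{The locality assumption}\label{sec:local}

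The first part of~\cite[Thm.~2.3]{bcmr} is printed with no condition on the
position of $\xh_i$. Its proof, however, places $\xh_i$ in a small ball around
$x^*$ and uses the Lipschitz bound along the segment between the two points.
Part~(i) assumes only that this segment lies in $\Omega$, and part~(ii) needs
no added assumption.

The condition can be neither dropped nor weakened to $\xh_i\in\Omega$. Take
$n=1$ and define $f$ by $f(0)=f'(0)=0$ and $f''(x)=1+\max(0,1-\abs{x-2})$. Then
$x^*=0$, and we may take $\Omega=\R\setminus[1,3]$ and $L_H=0$. With all error
levels equal to zero, the right-hand side of~\eqref{eq:bound} vanishes. Yet
$f'(4)=5$ and $f''(4)=1$, so $\xh_i=4$ gives $\xh_{i+1}=-1\ne x^*$.

\subsection{Sharpness of the bound}\label{sec:sharp}

With $\bt_i$ in place of $\beta_i$, the right-hand side of~\eqref{eq:bound} is
the exact worst case for the quantities that appear in it. This is a statement
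about the error model; actual rounding errors may be smaller.

\begin{proposition}\label{prop:sharp}
Equip $\R^2$ with the Euclidean norm. Let $h>0$, $k\ge1$, and
$a,r,L_H,\epsilon_i^g,\epsilon_i^H,\epsilon_i\ge0$, with $\epsilon_i^Hk<1$.
There exist a strongly convex $f$ with minimizer $x^*$ and $L_H$-Lipschitz
Hessian on $\R^2$, a point $\xh_i$, and errors satisfying~\eqref{eq:levels},
such that
\[
  \norm{x^*}=a, \quad \norm{\xh_i-x^*}=r, \quad
  \norm{\Hi^{-1}}=1/h, \quad \kappa(\Hi)=k,
\]
and $\norm{\xh_{i+1}-x^*}=\alpha_ir^2+\bt_ir+\gamma_i$.
\end{proposition}

\begin{proof}
The construction is given in Appendix~\ref{sec:proof_sharp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of Brisebarre, Carrino, Mary, and Riccietti follows
from one inequality used twice, first for the step and then for the new error.
This makes the estimates of the three quantities in~\eqref{eq:avoided}
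unnecessary and lowers the linear coefficient from $\beta_i$ to $\bt_i$. Since
the resulting one-step bound is attained, a better one would need more
information about the function, the norm, or the errors.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{proof}
(i) Write $H=\Hi$, $E=E_i^H$, $d=\dhat_i$, and
\[
  w=\xh_i-x^*, \qquad
  q=\norm{H^{-1}}\big(\tfrac12L_H\norm{w}^2+\epsilon_i^g\big).
\]
By~\eqref{eq:levels}, $\norm{H^{-1}E}\le\nu_i<1$. The step is thus well
defined, because $(H+E)v=0$ implies $\norm{v}=\norm{H^{-1}Ev}\le\nu_i\norm{v}$
and so $v=0$. Since $g(x^*)=0$,
\begin{equation}\label{eq:taylor}
  \norm{Hw-g(\xh_i)}
  =\norm[\Big]{\int_0^1\big(\Hi-H(\xh_i-tw)\big)w\,\mathrm{d}t}
  \le\tfrac12L_H\norm{w}^2.
\end{equation}
The linear system in~\eqref{eq:step} reads
$w+d=H^{-1}\big(Hw-g(\xh_i)-e_i^g-Ed\big)$, so
\begin{equation}\label{eq:key}
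  \norm{w+d}\le q+\nu_i\norm{d}.
\end{equation}
As $\norm{d}-\norm{w}\le\norm{w+d}$, this gives
$\norm{d}\le(\norm{w}+q)/(1-\nu_i)$. Using the bound on $e_i^+$ and
then~\eqref{eq:key} once more, we obtain
\begin{equation}\label{eq:final}
\begin{aligned}
  \norm{\xh_{i+1}-x^*}
  &\le \norm{w+d}+\epsilon_i\big(\norm{d}+\norm{w}+\norm{x^*}\big)\\
  &\le q+(\nu_i+\epsilon_i)\frac{\norm{w}+q}{1-\nu_i}
       +\epsilon_i\big(\norm{w}+\norm{x^*}\big)\\
  &= \frac{1+\epsilon_i}{1-\nu_i}\,q+\bt_i\norm{w}+\epsilon_i\norm{x^*}.
\end{aligned}
\end{equation}
The last line equals $\alpha_i\norm{w}^2+\bt_i\norm{w}+\gamma_i$. This
proves~\eqref{eq:bound} with $\bt_i$, and hence with $\beta_i\ge\bt_i$.

(ii) Choose $\rho>0$ such that $B_\rho(x^*)\subseteq\Omega$ and the Hessian is
nonsingular on this ball. Part~(i) then applies whenever
$\xh_i\in B_\rho(x^*)$. If, in addition, \eqref{eq:stop} fails at $i$, then
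$\gamma_i\le(1-\theta_{\max})\norm{w}$ and, with either $\beta_i$ or $\bt_i$
in~\eqref{eq:theta},
\[
  \norm{\xh_{i+1}-x^*}\le\theta_i\norm{w}+\gamma_i
  \le(\theta_i+1-\theta_{\max})\norm{w}\le\norm{w},
\]
the last inequality being strict unless $w=0$. Thus
$\xh_{i+1}\in B_\rho(x^*)$, and induction on $i$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proof_sharp}

\begin{proof}
We make every error push the iterate past the minimizer. Define $p$ by
$p(a)=p'(a)=0$ and $p''(s)=h+L_H\abs{s-a-r}$, and let
$f(s,t)=p(s)+kht^2/2$. This function is strongly convex, its Hessian is
$L_H$-Lipschitz, and its minimizer is $x^*=(a,0)$. At $\xh_i=(a+r,0)$,
\[
  \Hi=\diag(h,kh), \qquad g(\xh_i)=\big(hr+\tfrac12L_Hr^2,\,0\big),
\]
so the four prescribed quantities have the required values and
$\nu_i=\epsilon_i^Hk$. Put $q=(\frac12L_Hr^2+\epsilon_i^g)/h$ and
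$\delta=(r+q)/(1-\nu_i)$, and choose
\[
  e_i^g=(\epsilon_i^g,0), \quad E_i^H=\diag(-\nu_ih,0), \quad
  e_i^+=\big({-\epsilon_i}(a+r+\delta),\,0\big).
\]
Then $\dhat_i=(-\delta,0)$, and all three bounds in~\eqref{eq:levels} hold with
equality. Since $\delta-r=q+\nu_i\delta\ge0$,
\[
  \norm{\xh_{i+1}-x^*}=\delta-r+\epsilon_i(a+r+\delta)
  =q+(\nu_i+\epsilon_i)\delta+\epsilon_i(r+a).
\]
This is the second line of~\eqref{eq:final}, which equals
$\alpha_ir^2+\bt_ir+\gamma_i$.
\end{proof}

\end{document}
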